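\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\cP{{\cal P}}
\def\cH{{\cal H}}
\def\cM{{\cal M}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\def\cF{{\cal F}}
\def\cC{{\cal C}}
\def\e{{\rm e}}
\def\qed{\hfill$\Box$}

\title{Hypothesis Testing via Few Affine or Polynomial Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far tests based on affine detectors can be improved when the two hypotheses are given by bounds on moment-generating functions (the regular families of Juditsky and Nemirovski, with compact parameter sets). We consider tests which evaluate the same $k$ affine functions on every observation and then process the values in an arbitrary way. Suppose that some test attains risk $1/16$ with $K$ i.i.d.\ observations. We show that, in the worst case over the hypotheses, the best test using $k$ affine functions needs $K^{1+1/k}$ observations, up to absolute constant factors. For each $K$, the lower bounds for all $k$ come from one explicit example with bounded observations in dimension $O(\ln K)$.
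\par
The same example limits quadratic and higher-order lifting. With $k$ polynomials of degree at most $D$, the worst-case sample size is at least of order $K^{1+1/(4kD)}$, and for $k\geq3$ it is at most of order $K^{1+2/(kD)}$. Thus no fixed number of detectors of fixed degree is near-optimal for all regular families, whereas about $\ln K$ affine functions suffice in every dimension.
\end{abstract}

\section{Introduction}
This paper takes up a question left open by Juditsky and Nemirovski \cite{JN}. Their tests, like those of \cite{GJN}, rest on the following principle.
\begin{quote}
Let $\cP_1,\cP_2$ be two families of probability distributions on $\bR^d$. The {\sl risk} of a {\sl detector}, that is, of a Borel function $\phi:\bR^d\to\bR$, is
\begin{equation}\label{risk}
\max\Big\{\sup_{P\in\cP_1}\bE_P\,\e^{-\phi},\ \sup_{P\in\cP_2}\bE_P\,\e^{\phi}\Big\}.
\end{equation}
If the risk is at most $1-r$, then the sign of $\phi(\omega_1)+\dots+\phi(\omega_K)$ identifies the family from which $K$ i.i.d.\ observations were drawn, with error probability at most $\e^{-rK}$.
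\end{quote}
The following is known about the use of simple functions in the role of $\phi$.
\begin{enumerate}
\item For convex hypotheses on Gaussian means, Poisson intensities or discrete distributions, an affine detector has the smallest risk of all \cite{GJN}. Its test is {\sl near-optimal}: the sample size is within a constant factor of the smallest possible one.\footnote{The underlying description of tests between convex families by the Hellinger affinity is due to Le Cam \cite{LeCam} and Birg\'e \cite{Birge}.}
\item Affine detectors can be found by convex optimization for the much larger class of {\sl regular} families, which are defined by upper bounds on moment-generating functions. Lifting the observation yields quadratic detectors \cite{JN,Cao}. In this generality \cite{JN} gives up the guarantee of near-optimality, and does not estimate the loss.
\item For observations ``signal plus noise'' with signals in convex sets, a suitable nonlinear function of one affine form gives near-optimal tests for a number of heavy-tailed noise families \cite{GuJN}.
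\end{enumerate}
This suggests three ways to restore near-optimality for regular families: use several detectors, raise their degree, and process their values nonlinearly. We allow all three at once. A test may choose $k$ polynomials of degree at most $D$, called {\sl features}, record their exact values on every observation, and apply any decision rule to the record. We ask how many i.i.d.\ observations it needs to attain risk $1/16$, given that an unrestricted test attains this risk with $K$ observations. For regular families with compact parameter sets the answer is as follows (Propositions \ref{prop:sharp} and \ref{prop:poly}); $c$ and $C$ denote positive absolute constants.
\begin{itemize}
\item[A)] With $k$ affine features, the worst-case sample size lies between $cK^{1+1/k}$ and $CK^{1+1/k}$. Hence, for near-optimality on all such families, order of $\ln K$ affine features is necessary and sufficient.
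\item[B)] With $k$ features of degree at most $D$, the worst-case sample size is at least $cK^{1+1/(4kD)}$, and for $k\geq3$ it is at most $CK^{1+2/(kD)}$. Hence near-optimality on all such families requires $kD$ to be at least of order $\ln K$.
\end{itemize}
Our main contribution is the lower bound in A) and B). It is proved for an instance of a basic model of \cite{JN}: each hypothesis states that the distribution is supported on a given polytope and that its mean satisfies one linear inequality. The bound concerns actual error probabilities. It therefore cannot be avoided by sharper estimates of moment-generating functions or by a better analysis of the tests.

The closest earlier result of this type that we know concerns quantized observations. Pensia, Jog and Loh \cite{PJL} show that, for two simple hypotheses, reducing each observation to one of $L\geq2$ symbols multiplies the sample size by a factor of order $\max\{1,(\ln K)/L\}$ in the worst case; see also \cite{BNOP}. Their upper bound extends to total variation neighborhoods, and they record the folklore fact that the Scheff\'e test may square the sample size. Our geometric grids of scales are analogous to their grids of thresholds. The obstruction is different, however. Our features are real-valued, and on a finite alphabet, encoded as in \cite{GJN}, one affine feature already carries the likelihood ratio. The loss found here is polynomial in $K$ and comes from the composite nature of the hypotheses. Two other ingredients are borrowed. The Borsuk--Ulam theorem is used as in lower bounds for nonlinear widths \cite{DHM}. The functions of the form ``one plus a multiple of a constraint,'' from which our detectors are assembled, are familiar from the theory of e-variables \cite{LRR}.

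The remaining sections are arranged as follows. Section \ref{sec:setup} contains the definitions. Section \ref{sec:lower} presents the example and the lower bound. Tests which match this bound for affine features are built in section \ref{sec:upper}, and tests with polynomial features in section \ref{sec:poly}. The longer proofs are in the appendix.

\section{Setup}\label{sec:setup}
\subsection{Regular and simple families}
Following \cite{JN}, {\sl regular data} consist of a nonempty closed convex set $\cH=-\cH\subset\bR^d$, a closed convex parameter set $\cM$ in a Euclidean space, and a continuous function $\Phi(h;\mu)$ on $\cH\times\cM$ which is convex in $h$ and concave in $\mu$. The {\sl regular family} $\cR[\cH,\cM,\Phi]$ consists of the Borel probability distributions $P$ on $\bR^d$ such that
$$
\forall h\in\cH\ \exists\mu\in\cM:\quad\ln\bE_{\omega\sim P}\exp\{h^T\omega\}\leq\Phi(h;\mu).
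$$
The {\sl simple family} $\cS[\cH,\cM,\Phi]$ consists of those $P$ for which one $\mu$ serves all $h$. We call $(\cP_1,\cP_2)$ a {\sl regular pair} if $\cP_\chi=\cR[\cH,\cM_\chi,\Phi_\chi]$, $\chi=1,2$, are nonempty, share the set $\cH$, and have compact parameter sets $\cM_\chi$.

\paragraph{Example: prescribed support and mean.} For nonempty convex compact sets $U\subset X\subset\bR^d$, let $\cP[X,U]$ be the family of all distributions supported on $X$ with mean in $U$. Let $\phi_X$ denote the support function of $X$. In \cite[Section 2.3.5]{JN} a continuous convex-concave function $\widehat\Phi$ on $\bR^d\times X$ is constructed such that every $P$ supported on $X$ with mean $\mu$ satisfies
$$
\ln\bE_P\exp\{h^T\omega\}\leq\widehat\Phi(h;\mu)\leq\min\left\{\phi_X(h),\ h^T\mu+\tfrac18[\phi_X(h)+\phi_X(-h)]^2\right\}.
$$
It follows that
\begin{equation}\label{same}
\cP[X,U]=\cS[\bR^d,U,\widehat\Phi]=\cR[\bR^d,U,\widehat\Phi].
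\end{equation}
The inclusions from left to right are clear. For $P$ in the last family, apply the upper bound on $\widehat\Phi$ at $\lambda h$. Letting $\lambda\to\infty$ shows that $P$ is supported on $X$, and letting $\lambda\to+0$ shows that its mean is in $U$.

\subsection{Features and sample sizes}
The {\sl risk of a test}, possibly randomized, is the supremum of its error probabilities over both hypotheses. Unless stated otherwise, the observations $\omega_1,\omega_2,\dots$ are i.i.d. Let $K_*(\epsilon)$ be the smallest $K$ for which some $K$-observation test has risk at most $\epsilon$.

Let $\cF_{k,D}$ be the set of maps $F:\bR^d\to\bR^k$ whose components are polynomials of degree at most $D$. Let $K_{k,D}(\epsilon)$ be the smallest $K$ for which, for some $F\in\cF_{k,D}$, some test based on $F(\omega_1),\dots,F(\omega_K)$ has risk at most $\epsilon$. The map $F$ is deterministic, and may depend on the hypotheses, on $K$ and on $\epsilon$. The affine and quadratic pairwise tests of \cite{JN} are of this form, with $k=1$ and $D=1,2$.

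\subsection{Two standard bounds}
Let $\rho(P,Q)=\int\sqrt{dP\,dQ}$ be the Hellinger affinity. It is multiplicative over products and does not decrease when the same, possibly randomized, map is applied to $P$ and $Q$. Taking a test as this map, we see that for $\epsilon\in(0,1/16]$
\begin{equation}\label{twopoint}
\hbox{some test between $P$ and $Q$ has risk $\leq\epsilon$}\quad\Rightarrow\quad\rho(P,Q)\leq2\sqrt{\epsilon(1-\epsilon)}<\epsilon^{1/4}.
\end{equation}
In the other direction, by Markov's inequality,
\begin{equation}\label{markov}
\hbox{a detector with risk $\leq1-r$ gives a test with risk $\leq\epsilon$ when $K\geq r^{-1}\ln(1/\epsilon)$.}
\end{equation}

\section{A lower bound for tests with few features}\label{sec:lower}
\subsection{Situation}\label{sec:example}
Fix an integer $N\geq4$ and set
$$
r=4^{-N},\qquad T=\{0\}\cup\{\pm2^{-j}:0\leq j\leq N\}.
$$
An observation is a vector $\omega=(s,m,x)$ with real $s,m$ and $x=(x_t)_{t\in T}$, so that $d=2N+5$. Put
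$$
g_t(s,m)=m-2ts+t^2,
$$
and consider the polytopes
$$
X_1=\{\omega\in[-1,1]^d:\ x_t\leq g_t(s,m)\ \forall t\in T\},\qquad
X_2=\{\omega\in[-1,1]^d:\ -x_t\leq g_t(s,m)\ \forall t\in T\}.
$$
The hypotheses are
\begin{equation}\label{example}
\cP_1=\{P:\ P(X_1)=1,\ \bE_P[s-m]\geq r\},\qquad
\cP_2=\{P:\ P(X_2)=1,\ \bE_P[-s-m]\geq r\}.
\end{equation}
By (\ref{same}), they form a regular pair, and both families are also simple.

\begin{proposition}\label{prop:easy}
For the pair {\rm(\ref{example})} there is a detector with risk at most $1-3r/16$, and there are two-point distributions $P_\chi\in\cP_\chi$ with $\rho(P_1,P_2)=\sqrt{1-4r}$. Consequently, for $\epsilon\in(0,1/16]$,
$$
\frac{\ln(1/\epsilon)}{9r}\leq K_*(\epsilon)\leq\frac{6\ln(1/\epsilon)}{r}.
$$
\end{proposition}
{\bf Proof.} On $X_1\cap X_2$ all $g_t$ are nonnegative, that is, $m\geq s^2-(s-t)^2$ for all $t\in T$. Taking $t=0$ gives $m\geq0$. If $|s|\geq\sqrt r$, some $t\in T$ lies between $s/2$ and $s$, which gives $m\geq3s^2/4$. Hence $s^2\leq4m+r$ on $X_1\cap X_2$.

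Let $\phi=s/4$ on $X_1\cap X_2$, $\phi=\ln2$ on $X_1\setminus X_2$, and $\phi=-\ln2$ elsewhere. On the intersection we use $\e^{\pm s/4}\leq1\pm s/4+s^2/16$, and off the intersection we use $|s|+|m|\leq2$. This gives
$$
\e^{-\phi}\leq1-\frac{s-m}{4}+\frac r{16}\ \hbox{ on }X_1,\qquad
\e^{\phi}\leq1-\frac{-s-m}{4}+\frac r{16}\ \hbox{ on }X_2.
$$
Taking expectations proves the first claim.

The points $(\pm\sqrt r,r,0)$ belong to $X_1\cap X_2$. Let $P_1$ give them masses $\frac12\pm\sqrt r$, and let $P_2$ give them masses $\frac12\mp\sqrt r$. This proves the second claim. The bounds on $K_*(\epsilon)$ follow from (\ref{twopoint}), (\ref{markov}) and $r\leq1/256$. \qed

\subsection{Main result}
We write $FP$ for the distribution of $F(\omega)$ when $\omega\sim P$.

\begin{proposition}\label{prop:lower}
Consider the pair {\rm(\ref{example})}. Let $k,D\geq1$, and let
\begin{equation}\label{n}
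n=k\min\{D(D+1)/2,\ 4D\}.
\end{equation}
For every $F\in\cF_{k,D}$ there are two-point distributions $P_1\in\cP_1$ and $P_2\in\cP_2$ such that
\begin{equation}\label{rho0}
\rho(FP_1,FP_2)\geq\rho_0:=1-\min\{1/4,\ 400\,r^{1+1/n}\}.
\end{equation}
Consequently, for $\epsilon\in(0,1/16]$,
\begin{equation}\label{lowerK}
K_{k,D}(\epsilon)\geq\frac{\ln(1/\epsilon)}{2200\,r^{1+1/n}}.
\end{equation}
\end{proposition}
The proof is in Appendix \ref{app:lower}. Note that $n=k$ for affine features and $n=3k$ for quadratic ones. Thus, at a fixed risk level, the best test in the example needs about $1/r$ observations. Every test built on one affine detector needs at least order of $r^{-2}$ observations, and every test built on one quadratic detector needs at least order of $r^{-4/3}$.

Here is the idea. The line $g_t=0$ is tangent to the parabola $m=s^2$. When $(s,m)$ lies below this line, the coordinate $x_t$ reveals the true hypothesis. Observations which reveal nothing must therefore lie essentially above the parabola. For these, the mean constraints bound the second moment of $s$, and this is what makes testing easy. A few features cannot check the tangents at all scales. At some scale they fail to reveal the hypothesis even for points near the much flatter parabola $m=16r^{1/n}s^2$. The variance of $s$ can then be larger by a factor of order $r^{-1/n}$.

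\subsection{Features which change with time}
The guarantees of \cite[Section 3.2.2]{JN} hold for {\sl non-stationary} observations. Under the $\chi$-th hypothesis, the conditional distribution of $\omega_\ell$ given the past may then be any member of $\cP_\chi$. The bound (\ref{markov}) remains valid in this model, by the argument of \cite[Proposition 3.2]{JN}, and hence so do all our upper bounds. The lower bound becomes stronger.

\begin{proposition}\label{prop:adaptive}
Consider the pair {\rm(\ref{example})} with non-stationary observations. Suppose that a test sees only $F_\ell(\omega_\ell)$, $1\leq\ell\leq K$, where $F_\ell\in\cF_{k,D}$ is chosen as a deterministic function of $\ell$ and of the values seen earlier. If the risk of the test is at most $\epsilon\in(0,1/16]$, then $K$ is at least the right hand side of {\rm(\ref{lowerK})}.
\end{proposition}
{\bf Proof.} Under the $\chi$-th hypothesis, draw $\omega_\ell$ from the distribution $P_\chi$ which Proposition \ref{prop:lower} supplies for $F_\ell$. The record of the test then takes finitely many values. After any history which is possible under both hypotheses, the two conditional distributions of the next value have affinity at least $\rho_0$. By induction, the two distributions of the whole record have affinity at least $\rho_0^K$. Now (\ref{twopoint}) gives $\rho_0^K<\epsilon^{1/4}$, which yields the bound as in Appendix \ref{app:lower}. \qed

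\section{Matching tests with affine features}\label{sec:upper}
\subsection{Situation}\label{sec:situ}
Let now $(\cP_1,\cP_2)$ be an arbitrary regular pair, and let $r\in(0,1)$ satisfy
\begin{equation}\label{sep}
\rho_*:=\sup\{\rho(P_1,P_2):P_1\in\cP_1,\ P_2\in\cP_2\}<1-r.
\end{equation}
Our first lemma says that every such pair has affine functions which play the role of the coordinates $x_t$ in the example.

\begin{lemma}\label{lem:sep}
In this situation, for every finite set $T\subset(-1,1)$ there are affine functions $\xi_t$ on $\bR^d$, $t\in T$, such that the functions
\begin{equation}\label{uv}
u=\max\Big\{0,\ \max_{t\in T}\frac{1-t^2+\xi_t}{1+t}\Big\},\qquad
v=\max\Big\{0,\ \max_{t\in T}\frac{1-t^2-\xi_t}{1-t}\Big\}
\end{equation}
satisfy
\begin{equation}\label{means}
\bE_Pu\leq1-r\quad\forall P\in\cP_1,\qquad\bE_Pv\leq1-r\quad\forall P\in\cP_2.
\end{equation}
\end{lemma}
The proof is in Appendix \ref{app:sep}. The second lemma turns two such functions into a detector.

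\begin{lemma}\label{lem:det}
Let $u,v$ be nonnegative Borel functions satisfying {\rm(\ref{means})}. Put $y=v-u$ and $\Gamma=u+v-2$. Suppose that for some $\kappa\in(0,1/2]$
\begin{equation}\label{curv}
\Gamma+r\geq\kappa y^2/4\quad\hbox{at all points where }|y|\leq4.
\end{equation}
Then some function of $(u,v)$ is a detector with risk at most $1-\kappa r/2$.
\end{lemma}
{\bf Proof.} Put $\alpha=u-1+r/2$, $\beta=v-1+r/2$, $f_1=1+\kappa\alpha$ and $f_2=1+\kappa\beta$. Both $f_1$ and $f_2$ are at least $1-\kappa>0$. Where $|y|\leq4$, the inequality $\alpha\beta\geq-y^2/4$ and (\ref{curv}) give
$$
f_1f_2=1+\kappa(\Gamma+r+\kappa\alpha\beta)\geq1.
$$
Where $|y|>4$, one of $\alpha,\beta$ exceeds $3$, so that $f_1f_2\geq(1+3\kappa)(1-\kappa)\geq1$. Hence $\phi=\frac12\ln(f_2/f_1)$ satisfies $\e^{-\phi}\leq f_1$ and $\e^{\phi}\leq f_2$ everywhere. By (\ref{means}), $\bE_Pf_\chi\leq1-\kappa r/2$ for $P\in\cP_\chi$. \qed

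\subsection{The detector}
\begin{proposition}\label{prop:upper}
In the situation of section \ref{sec:situ}, for every $k\geq1$ there is a detector which is a function of $k$ affine features and has risk at most $1-r^{1+1/k}/8$.
\end{proposition}
{\bf Proof.} Put $q=r^{1/k}$ and $J=\lfloor k/2\rfloor$. Let $T$ consist of the points $\pm q^j/2$, $1\leq j\leq J$, together with $0$ when $k$ is odd. Then $T$ has $k$ elements. Take $u,v$ from Lemma \ref{lem:sep}. By (\ref{uv}) we have $(1+t)u+(1-t)v\geq2-2t^2$, that is,
$$
\Gamma\geq ty-2t^2\quad\forall t\in T.
$$
By Lemma \ref{lem:det} with $\kappa=q/4$, it suffices to deduce that $\Gamma+r\geq qy^2/16$ when $|y|\leq4$. Since $T$ is symmetric, we may assume that $y\geq0$.
\begin{itemize}
\item If $4q^j<y\leq4q^{j-1}$ for some $1\leq j\leq J$, then $t=q^j/2$ gives $\Gamma\geq ty/2\geq qy^2/16$.
\item If $y\leq4q^J$ and $k$ is odd, then $t=0$ gives $\Gamma\geq0$, while $qy^2/16\leq q^{2J+1}=r$.
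\item If $y\leq4q^J$ and $k$ is even, then $q^J=\sqrt r$, and $t=\sqrt r/2$ gives $\Gamma+r\geq y\sqrt r/2\geq y^2/8$. \qed
\end{itemize}

\subsection{The worst-case sample size}
For an integer $K\geq1$, let
$$
W_{k,D}(K)=\sup\left\{K_{k,D}(1/16):\ \hbox{regular pairs, in any dimension, with }K_*(1/16)\leq K\right\}.
$$
\begin{proposition}\label{prop:sharp}
There is an absolute constant $c>0$ such that for all $k,K\geq1$
$$
cK^{1+1/k}\leq W_{k,1}(K)\leq90K^{1+1/k}.
$$
Moreover, $W_{k,D}(K)\geq cK^{1+1/n}$ for all $D\geq1$, with $n$ given by {\rm(\ref{n})}.
\end{proposition}
{\bf Proof.} If $K_*(1/16)\leq K$, then (\ref{twopoint}) gives $\rho_*^K\leq\sqrt{15}/8<1/2$. Thus $\rho_*<2^{-1/K}\leq1-1/(2K)$, and (\ref{sep}) holds with $r=1/(2K)$. By Proposition \ref{prop:upper} and (\ref{markov}),
$$
K_{k,1}(1/16)\leq\left\lceil8\ln(16)\,(2K)^{1+1/k}\right\rceil\leq90K^{1+1/k}.
$$
For the lower bound we may assume that $K\geq17\cdot4^4$, since $W_{k,D}(K)\geq1$ and smaller $K$ can be absorbed in $c$. Take the pair (\ref{example}) with the largest $N$ such that $17\cdot4^N\leq K$. Then $K_*(1/16)\leq K$ by Proposition \ref{prop:easy}, and $1/r>K/68$. It remains to apply (\ref{lowerK}). \qed

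\paragraph{Special case: common support.} The two polytopes in (\ref{example}) have to be different. Indeed, let $\cP_\chi=\cP[X,U_\chi]$ with a common $X$, and let (\ref{sep}) hold. The construction above with $k\geq\log_2(1/r)$ gives positive continuous functions $f_\chi$ with $f_1f_2\geq1$ and $\bE_Pf_\chi\leq1-r/16$ on $\cP_\chi$. The convex hull of the graph of $f_\chi$ over $X$ is therefore a compact set disjoint from $U_\chi\times[1-r/17,\infty)$. A strictly separating hyperplane is not vertical, since $U_\chi\subset X$. It is thus the graph of an affine function $a_\chi$ with $a_\chi\geq f_\chi$ on $X$ and $a_\chi\leq1-r/17$ on $U_\chi$. The detector $\frac12\ln(a_2/a_1)$ on $X$ has risk at most $1-r/17$ and uses only two affine features.

\section{Beyond affine features}\label{sec:poly}
Proposition \ref{prop:lower} leaves room for trading the number of features against their degree. This can indeed be done. One feature indicates the relevant scale, and each of the others combines $D$ affine functions with weights which are polynomials in the first feature.

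\begin{proposition}\label{prop:poly}
Let $k\geq3$, $D\geq1$ and $J=D\lfloor(k-1)/2\rfloor$. In the situation of section \ref{sec:situ} there is a detector which is a function of some $F\in\cF_{k,D}$ and has risk at most $1-r^{1+1/(2J+1)}/144$. As a result, with absolute constants $c,C>0$ and for all $K\geq1$,
$$
cK^{1+1/(4kD)}\leq W_{k,D}(K)\leq CK^{1+2/(kD)}.
$$
The left inequality holds for $k=1,2$ as well.
\end{proposition}
The proof is in Appendix \ref{app:poly}. In particular, three features of degree about $\ln K$ are near-optimal for every regular pair.

We close with the limits of these results. For $D\geq2$ and $k\geq3$ we determine the exponent of the loss factor only up to a constant multiple, and for $D\geq2$ and $k\leq2$ our only upper bound is the affine one. The upper bounds assert the existence of tests; we make no claim about the cost of computing them. Finally, the lower bound for i.i.d.\ observations assumes one deterministic map $F$ for the whole sample, and Proposition \ref{prop:adaptive} allows changing maps only in the non-stationary model. Randomly drawn maps are not covered.

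\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\paragraph{1$^0$.} We first note that (\ref{rho0}) implies (\ref{lowerK}). By (\ref{twopoint}), a $K$-observation test based on $F$ with risk at most $\epsilon$ forces $\rho_0^K<\epsilon^{1/4}$. Since $\rho_0\geq3/4$, we have $\ln(1/\rho_0)\leq\frac43\cdot400\,r^{1+1/n}$, and (\ref{lowerK}) follows.

Put $B=r^{-1/n}$. If $B<40$, the distributions of Proposition \ref{prop:easy} satisfy (\ref{rho0}), because their affinity is at least $1-4r$ and $4r\leq\min\{1/4,400r/B\}$. From now on $B\geq40$.

Call a point $(s,m)$ {\sl ambiguous} if there are $x,x'$ such that
$$
(s,m,x)\in X_1,\qquad(s,m,x')\in X_2,\qquad F(s,m,x)=F(s,m,x').
$$
It suffices to find distributions $Q_1,Q_2$ on a common set of two ambiguous points with
\begin{equation}\label{goal}
\bE_{Q_1}[s-m]\geq r,\qquad\bE_{Q_2}[-s-m]\geq r,\qquad\rho(Q_1,Q_2)\geq\rho_0.
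\end{equation}
Indeed, attach to each of the two points its vector $x$ under $Q_1$ and its vector $x'$ under $Q_2$. This gives $P_\chi\in\cP_\chi$. The distributions $FP_1,FP_2$ are the images of $Q_1,Q_2$ under one and the same map, so their affinity is at least $\rho_0$.

\paragraph{2$^0$.} We now construct pairs of observations which $F$ does not distinguish. Put $b_i=B^{i-n/2}$ for $0\leq i\leq n$, and define the increasing sequence
$$
\tau_0=-\infty,\qquad\tau_i=\sqrt r\,(b_i-1/b_i)\quad(0<i<n),\qquad\tau_n=+\infty.
$$
For $t\in T$, let $i(t)$ be the index $i$ with $\tau_{i-1}<t\leq\tau_i$. Let $S$ be the boundary of the cube $[-1,1]^{n+1}$. For $\theta=(a,c_1,\dots,c_n)\in S$ define $\zeta(\theta)\in\bR^T$ by
$$
\zeta_t(\theta)=2a\sqrt r+c_{i(t)}\,t.
$$
The difference $F(s,m,2s\zeta(\theta))-F(s,m,-2s\zeta(\theta))$ is an $\bR^k$-valued polynomial in $(s,m)$ of degree at most $D$ which vanishes when $s=0$. It therefore equals $s\,G_\theta(s,m)$, where $G_\theta$ has degree at most $D-1$. The coefficients of $G_\theta$ are continuous odd functions of $\theta$.

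We claim that for some $\theta\in S$
\begin{equation}\label{zero}
G_\theta(\pm\sqrt r/2,\,-r)=0\qquad\hbox{and}\qquad G_\theta\big(s,\ r+16s^2/B\pm4|a|\sqrt r\,s\big)=0\quad\forall s\in\bR,
\end{equation}
for both choices of each sign. The Borsuk--Ulam theorem \cite{Mat} states that every continuous odd map from the unit sphere of $\bR^{n+1}$ to $\bR^n$ has a zero. By radial projection, the same holds on $S$.
\begin{itemize}
\item If $n=kD(D+1)/2$, apply the theorem to the vector of all $n$ coefficients of $G_\theta$. We get $G_\theta\equiv0$.
\item If $n=4kD$, apply it to the $2k$ values in the first part of (\ref{zero}) together with the coefficients of the two $\bR^k$-valued polynomials in $s$ in the second part. These polynomials have degree at most $2D-2$, so the total count is $2k+2k(2D-1)=n$. The map is odd because $|a|$ is an even function of $\theta$.
\end{itemize}
This proves the claim. Fix such a $\theta$ and write $\zeta=\zeta(\theta)$. We remain free to replace $\theta$ by $-\theta$.

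Since $|\zeta_t|\leq2$, we obtain the following criterion.
\begin{quote}
$(*)$ Let $|s|\leq1/4$, $|m|\leq1$ and $G_\theta(s,m)=0$. If one of the two vectors $w=\pm2s\zeta$ satisfies $w_t\leq g_t(s,m)$ for all $t\in T$, then $(s,m)$ is ambiguous, with $x=w$ and $x'=-w$.
\end{quote}
As $\theta\in S$, either $|a|=1$, or $|c_i|=1$ for some $i$.

\paragraph{3$^0$.} Suppose that $|a|=1$. We may assume that $a=-1$. For $s=\pm\sqrt r/2$, $m=-r$ and $w=2|s|\zeta=\sqrt r\,\zeta$ we have
$$
g_t(s,m)-w_t\geq\big(-r-\sqrt r\,|t|+t^2\big)-\big(-2r+\sqrt r\,|t|\big)=(|t|-\sqrt r)^2\geq0.
$$
By (\ref{zero}) and $(*)$, both points $(\pm\sqrt r/2,-r)$ are ambiguous. The uniform distribution on them, taken as both $Q_1$ and $Q_2$, satisfies (\ref{goal}).

\paragraph{4$^0$.} Suppose that $|c_i|=1$. We may assume that $c_i=-1$. Put
$$
s_+=\frac{\sqrt r\,b_i}{4},\qquad s_-=\frac{\sqrt r}{4b_{i-1}},\qquad m(s)=r+\frac{16s^2}{B}+4a\sqrt r\,s.
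$$
Both $b_i$ and $1/b_{i-1}$ lie between $B^{1-n/2}=B\sqrt r$ and $B^{n/2}=1/\sqrt r$. Hence
\begin{equation}\label{spm}
rB/4\leq s_\pm\leq1/4,\qquad s_+s_-=rB/16.
\end{equation}
We claim that $(s,m(s))$ is ambiguous for $s=s_+$ and for $s=-s_-$. At these points $|m(s)|\leq r+1/B+\sqrt r<1$, and $G_\theta$ vanishes by (\ref{zero}). For $w=2s\zeta$ we have
$$
g_t(s,m(s))-w_t=r+16s^2/B-\psi_t,\qquad\psi_t:=2(1+c_{i(t)})\,st-t^2.
$$
By $(*)$, we only need to show that $\psi_t\leq r+16s^2/B$. If $i(t)=i$ or $st\leq0$, then $\psi_t\leq0$. So let $i(t)\neq i$ and $st>0$; then $\psi_t\leq|t|(4|s|-|t|)$. There are two possibilities.
\begin{itemize}
\item Either $s=s_+$ and $t>\tau_i$, or $s=-s_-$ and $t\leq\tau_{i-1}$. The knot in question is finite, and equals $4s_+-r/(4s_+)$ in the first case and $-[4s_--r/(4s_-)]$ in the second. In both cases $4|s|-|t|\leq r/(4|s|)$. Thus $\psi_t\leq r$ when $|t|\leq4|s|$, and $\psi_t\leq0$ otherwise.
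\item Either $s=s_+$ and $t\leq\tau_{i-1}$, or $s=-s_-$ and $t>\tau_i$. We have $\tau_{i-1}\leq\sqrt r\,b_{i-1}=4s_+/B$ and $-\tau_i\leq\sqrt r/b_i=4s_-/B$. In both cases $|t|\leq4|s|/B$, and thus $\psi_t\leq16s^2/B$.
\end{itemize}
The claim is proved.

\paragraph{5$^0$.} It remains to choose the masses of these two points. Put $\Delta=5r$. By (\ref{spm}) and $B\geq40$, we have $\Delta\leq\frac12\min\{s_+,s_-\}$. Give the points with $s=s_+$ and $s=-s_-$ the respective masses
$$
\frac{s_-\pm\Delta}{s_++s_-}\qquad\hbox{and}\qquad\frac{s_+\mp\Delta}{s_++s_-},
$$
with the upper signs for $Q_1$ and the lower signs for $Q_2$. Then $\bE_{Q_1}s=\Delta$ and $\bE_{Q_2}s=-\Delta$. At both points $s^2=s_+s_-+(s_+-s_-)s$, so that $\bE_{Q_\chi}s^2\leq\frac32s_+s_-$. Using (\ref{spm}) and $\sqrt r\leq1/16$, we get
$$
\bE_{Q_\chi}m\leq r+\tfrac32r+4\sqrt r\,\Delta\leq4r,\qquad\chi=1,2.
$$
This gives the first two inequalities in (\ref{goal}). Finally, since $\sqrt{1-z}\geq1-z$ on $[0,1]$,
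$$
\rho(Q_1,Q_2)=\frac{\sqrt{s_-^2-\Delta^2}+\sqrt{s_+^2-\Delta^2}}{s_++s_-}\geq1-\frac{\Delta^2}{s_+s_-}.
$$
The last fraction is at most $1/4$ and equals $400r/B=400\,r^{1+1/n}$. \qed

\subsection{Proof of Lemma \ref{lem:sep}}\label{app:sep}
\paragraph{1$^0$.} A distribution belongs to $\cP_\chi$ if and only if its orthogonal projection onto the linear span of $\cH$ does. We may therefore work in this span, and compose the resulting functions $\xi_t$ with the projection. Since $\cH$ is convex and symmetric, this amounts to assuming that $0$ is an interior point of $\cH$.

As $\cM_\chi$ is compact, $\cP_\chi$ is described by the linear inequalities
$$
\bE_P\exp\{h^T\omega\}\leq\exp\Big\{\max_{\mu\in\cM_\chi}\Phi_\chi(h;\mu)\Big\},\qquad h\in\cH.
$$
Hence $\cP_\chi$ is convex and weakly closed, and $\sup_{P\in\cP_\chi}\bE_P\exp\{\delta\|\omega\|_2\}<\infty$ for some $\delta>0$. By Jensen's inequality, a distribution stays in $\cP_\chi$ when a part of it is replaced by an atom of the same mass at the barycenter of that part. Such a replacement is called a fusion in \cite{EH}.

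\paragraph{2$^0$.} For a collection $\nu=(\nu_t)_{t\in T}$ of finite nonnegative measures with finite first moments, put
$$
z(\nu)=\Big(\nu_t(\bR^d),\ \int\omega\,\nu_t(d\omega)\Big)_{t\in T}.
$$
Let $\cC$ be the set of triples $(\lambda,z(\nu),z(\nu'))$ such that $\lambda\in[0,1]$ and
\begin{equation}\label{dom}
\sum_t(1+t)\nu_t\leq\lambda P_1,\qquad\sum_t(1-t)\nu'_t\leq(1-\lambda)P_2
\end{equation}
for some $P_1\in\cP_1$ and $P_2\in\cP_2$. This finite-dimensional set is nonempty, and it is convex because $\cP_1,\cP_2$ are. It is also compact. Indeed, by the uniform exponential moment bound and Prokhorov's theorem, every sequence of solutions to (\ref{dom}) has a subsequence along which $\lambda$ converges and all the measures converge weakly, together with their first moments. The limit is again a solution.

For a collection $\xi=(\xi_t)_{t\in T}$ of affine functions, put
$$
L(\xi;\lambda,z(\nu),z(\nu'))=\sum_t\int(1-t^2+\xi_t)\,d\nu_t+\sum_t\int(1-t^2-\xi_t)\,d\nu'_t.
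$$
This is a well defined continuous function, affine in $\xi$ and affine on $\cC$. The minimax theorem \cite{Sion} allows us to exchange infimum and supremum for a continuous convex-concave function on a product of convex sets, one of which is compact. Thus
\begin{equation}\label{minimax}
\inf_\xi\max_{\cC}L=\sup_{\cC}\inf_\xi L.
\end{equation}

\paragraph{3$^0$.} We show that the right hand side of (\ref{minimax}) is at most $\rho_*$. The infimum over $\xi$ is $-\infty$ unless $z(\nu)=z(\nu')$. In the latter case $\nu_t$ and $\nu'_t$ have the same mass $p_t$ and the same barycenter $e_t$ (chosen arbitrarily if $p_t=0$), and
$$
L=2\sum_t(1-t^2)p_t.
$$
If $\lambda\in\{0,1\}$, all $p_t$ vanish. Otherwise, with $\delta_e$ the unit mass at $e$, put
$$
\widetilde P_1=P_1+\frac1\lambda\sum_t(1+t)(p_t\delta_{e_t}-\nu_t),\qquad
\widetilde P_2=P_2+\frac1{1-\lambda}\sum_t(1-t)(p_t\delta_{e_t}-\nu'_t).
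$$
By (\ref{dom}) and 1$^0$, $\widetilde P_\chi\in\cP_\chi$. Keep only the contribution of the new atoms to the affinity, using the Cauchy--Schwarz inequality if some $e_t$ coincide. This gives
$$
\rho_*\geq\rho(\widetilde P_1,\widetilde P_2)\geq\sum_t\frac{p_t\sqrt{1-t^2}}{\sqrt{\lambda(1-\lambda)}}\geq2\sum_t(1-t^2)p_t=L.
$$

\paragraph{4$^0$.} By (\ref{minimax}) and (\ref{sep}), there is $\xi$ such that $L\leq1-r$ on $\cC$. Define $u,v$ by (\ref{uv}). Partition the set $\{u>0\}$ into Borel sets $A_t$ such that the maximum defining $u$ is attained at $t$ on $A_t$. Given $P\in\cP_1$, take $\lambda=1$ and $\nu'=0$, and let $\nu_t$ be the restriction of $P/(1+t)$ to $A_t$. Then (\ref{dom}) holds and $L=\bE_Pu$, so that $\bE_Pu\leq1-r$. The same argument with $\lambda=0$ gives the bound for $v$. \qed

\subsection{Proof of Proposition \ref{prop:poly}}\label{app:poly}
\paragraph{1$^0$.} Put $q=r^{1/(2J+1)}$ and $t_j=q^j/2$ for $0\leq j\leq J$. Apply Lemma \ref{lem:sep} with $T=\{0,\pm t_1,\dots,\pm t_J\}$, and put $z=-2\xi_0$. Split $\{1,\dots,J\}$ into $\lfloor(k-1)/2\rfloor$ consecutive blocks of length $D$. In a block $I=\{f,\dots,l\}$, define monomials $c_j(z)$ of degree at most $D-1$ by
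\begin{equation}\label{rec}
c_l(z)=1,\qquad c_{j-1}(z)\,t_{j-1}^2=c_j(z)\,t_j\,z/12,\quad f<j\leq l.
\end{equation}
Let $F$ consist of $\xi_0$ and, for every block $I$, of the two polynomials
$$
\sum_{j\in I}c_j(z)\,\xi_{t_j}\qquad\hbox{and}\qquad\sum_{j\in I}c_j(-z)\,\xi_{-t_j}.
$$
There are at most $k$ features, each of degree at most $D$.

\paragraph{2$^0$.} At a point where $z\neq0$, let $\bar t_I$, $\bar\tau_I$ and $\bar\xi_I$ be the averages of $t$, $t^2$ and $\xi_t$ over $t={\rm sign}(z)\,t_j$, $j\in I$, with weights proportional to $c_j(|z|)>0$. These averages are functions of $F$. Put
$$
\widehat u=\max\Big\{0,\ 1+\xi_0,\ \max_I\frac{1-\bar\tau_I+\bar\xi_I}{1+\bar t_I}\Big\},\qquad
\widehat v=\max\Big\{0,\ 1-\xi_0,\ \max_I\frac{1-\bar\tau_I-\bar\xi_I}{1-\bar t_I}\Big\},
$$
omitting the maxima over $I$ where $z=0$. Averaging the inequalities $(1+t)u\geq1-t^2+\xi_t$ shows that $\widehat u\leq u$, and similarly $\widehat v\leq v$. Hence $\widehat u,\widehat v$ satisfy (\ref{means}).

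Put $y=\widehat v-\widehat u$ and $\Gamma=\widehat u+\widehat v-2$. The nonnegative quantities $\widehat v-1+\xi_0$ and $\widehat u-1-\xi_0$ have sum $\Gamma$ and difference $y-z$. Together with the definition of $\widehat u,\widehat v$, this gives
\begin{equation}\label{two}
|y-z|\leq\Gamma,\qquad\hbox{and}\qquad\Gamma\geq\bar t_Iy-2\bar\tau_I\ \hbox{ for all $I$ when }z\neq0.
\end{equation}

\paragraph{3$^0$.} We claim that $\Gamma+r\geq qy^2/288$ when $|y|\leq4$. If $\Gamma\geq|y|/2$, then $\Gamma\geq y^2/8$ and we are done. Otherwise $|y|/2<|z|<6$ by (\ref{two}), and it suffices to prove that $\Gamma+r\geq qz^2/72$. By symmetry we may assume that $z>0$.

If $z\leq12t_J$, then $qz^2/72\leq q^{2J+1}=r$, while $\Gamma\geq0$. Otherwise, let $I=\{f,\dots,l\}$ be the first block with $t_l<z/12$. Since $z<6=12t_0$, we have $z\leq12t_{f-1}$, that is, $t_f\geq qz/12$. By (\ref{rec}), $c_{j-1}t_{j-1}=c_j\,qz/12$. With all sums taken within $I$, it follows that
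$$
\sum_jc_jt_j^2=c_lt_l^2+\frac z{12}\sum_{j>f}c_jt_j\leq\frac z6\sum_jc_jt_j,\qquad
\frac{qz}{12}\sum_jc_j\leq c_ft_f+\sum_{j>f}c_{j-1}t_{j-1}\leq2\sum_jc_jt_j.
$$
Thus $\bar\tau_I\leq\bar t_Iz/6$ and $\bar t_I\geq qz/24$. Now (\ref{two}) and $0<\bar t_I\leq1$ give
$$
2\Gamma\geq\bar t_Iz-2\bar\tau_I\geq\tfrac23\,\bar t_Iz\geq qz^2/36,
$$
which proves the claim.

\paragraph{4$^0$.} Lemma \ref{lem:det}, applied to $\widehat u,\widehat v$ with $\kappa=q/72$, gives a detector which is a function of $F$ and has risk at most $1-qr/144$. For $k\geq3$ we have $2J+1\geq kD/2$. The upper bound on $W_{k,D}(K)$ follows by taking $r=1/(2K)$, as in the proof of Proposition \ref{prop:sharp}. The lower bound follows from that proposition, since $n\leq4kD$. \qed

\end{document}
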